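# Second-Order Limit Theorems for Univariate k-Mean Clustering with a Singular Hessian

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from a distribution $F$ on the line is divided into $k\ge2$ groups by least squares. Suppose that $F$ has finite variance, a unique optimal partition, and a positive continuous density near the boundaries of that partition, and that the Hessian of the criterion is singular. Under a further condition of regular variation, Serinko and Babu found the limit laws of the split points and the centers. Here, without that condition, their joint distribution function is approximated uniformly by two explicit terms, with a remainder bound that tends to zero. The second term involves the expected slope of the convex minorant of an integrated Brownian motion with drift.

The expansion yields exact rates of convergence. Suppose in addition that the density is Lipschitz at the boundaries, that the slope of the criterion along its flat direction is a power of order $m$ up to a relative error $O(|x|)$, and that $F$ has a moment of order $2+1/(2m-1)$. Then the Kolmogorov distance to the limit law is asymptotic to a positive multiple of $n^{-1/(4m-2)}$, and no change of location or scale improves this order. For the double exponential distribution with $k=2$ the order is $n^{-1/6}$. In an example with a two-point limit law, the second term has order $(\log n)^{-1/2}$.

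*Key words and phrases:* Berry–Esseen bound, singular Hessian, greatest convex minorant, integrated Brownian motion, double exponential distribution.

## 1. Introduction

Let $F$ be a distribution function on $\mathbb R$ with finite second moment, and fix $k\ge2$. For $a=(a_1,\dots,a_k)$ with $a_1\le\dots\le a_k$, put

$$W(a)=\frac12\int\min_j(t-a_j)^2\,dF(t),\qquad b_j(a)=\frac{a_j+a_{j+1}}2\quad(1\le j<k).$$

The minimizer $\mu$ of $W$ is the cluster center vector, and the numbers $p_j=F(b_j(\mu))$ form the split point vector $p$. Let $F_n$ be the empirical distribution function of independent observations $X_1,\dots,X_n$ from $F$, and define $W_n$ by putting $F_n$ in place of $F$. The estimators are any measurable minimizer $\mu_n$ of $W_n$ and the vector $p_n$ with components $F_n(b_j(\mu_n))$. We write

$$T_n=(p_n-p,\ \mu_n-\mu)\in\mathbb R^{2k-1}.$$

Hartigan [8] and Pollard [11] proved asymptotic normality when the Hessian of $W$ at $\mu$ is nonsingular. Serinko and Babu [15] took up the singular case. Their Theorem 2 states that, under a regular variation condition called (H4), the suitably scaled estimators converge weakly to a law carried by a line. On that line the law is a signed power of a normal variable, a one-sided power, or a two-point law. Radchenko [13] later obtained weak limits for M-estimators with mixed rates, including a planar $k$-mean example. For convex criteria with a real parameter, Ferger [5] determined all limit laws and their domains of attraction.

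These theorems do not say how accurate the limit law is. Berry–Esseen bounds are available for regular M-estimators (Shao and Zhang [16]) and for the Chernoff-type limits of isotonic regression (Han and Kato [7]). We know of no such bound for $k$-mean clustering with a singular Hessian.

The double exponential distribution with $k=2$ shows what happens. By [15], $n^{1/4}(\mu_{jn}-\mu_j)$ has the limiting distribution function $\Phi(x|x|/2)$. Here and below $\Phi$ and $\phi$ are the standard normal distribution function and density. We prove that, uniformly in $x$,

$$P\{n^{1/4}(\mu_{jn}-\mu_j)\le x\}=\Phi(x|x|/2)+n^{-1/6}\phi(x^2/2)\Psi(n^{1/12}x)+O(n^{-1/4}\log^2n).$$

The function $\Psi$ is defined through Brownian motion, vanishes at infinity, and is not identically zero. The error is therefore of exact order $n^{-1/6}$, and it is largest in a shrinking neighborhood of the origin.

The general result, Theorem 2, holds for every fixed $k$ under the assumptions of [15] with (H4) removed. It gives a two-term approximation with an error bound, whether or not a limit law exists. Under additional smoothness and moment conditions, we evaluate the second term for the signed power laws (Theorem 3) and for the symmetric two-point law (Theorem 4), and show that it dominates the remainder. For the other laws listed in [15] we give the general approximation but do not determine an exact rate.

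The second term comes from the nonconvexity of the sample criterion. The position of a global minimum is governed by the slope of the greatest convex minorant, and passing to that slope does not commute with expectation. The link between minimizers and slopes is the switch relation of Groeneboom [6]. Convex minorants of integrated Brownian motion were studied, in connection with Burgers' equation, by Sinai [17] and Bertoin [1].

Section 2 gives the assumptions and preliminary results. Section 3 treats the double exponential distribution and Section 4 the general case. The preliminary results are proved in Appendix A, except for the properties of $\Psi$, which are proved in Appendix B.

## 2. Assumptions and Preliminary Results

Write $b_j=b_j(\mu)$ and $d_j=\mu_{j+1}-\mu_j$. Set $b_0(a)=-\infty$, $b_k(a)=\infty$, $p_0=0$ and $p_k=1$. Let $X$ have distribution $F$. The letters $c,C$ denote positive constants that do not depend on $n$, and statements involving $n$ are made for all large $n$. Inequalities between vectors are understood coordinatewise.

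We use the following assumptions of [15], expressed in terms of the centers.

**(H1)** $EX^2<\infty$.

**(H2)** $W$ has a unique ordered minimizer $\mu$, and $\mu_1<\dots<\mu_k$.

**(H3)** Near each $b_j$, $1\le j<k$, $F$ has a continuous density $f$, and $f_j=f(b_j)>0$.

Near $\mu$ one has $\partial_jW(a)=-\int_{(b_{j-1}(a),b_j(a)]}(t-a_j)\,dF(t)$. Hence $W$ is $C^2$ there, and its Hessian $H$ at $\mu$ satisfies

$$y^THy=\sum_{j=1}^k(p_j-p_{j-1})y_j^2-\sum_{j=1}^{k-1}d_jf_j\Big(\frac{y_j+y_{j+1}}2\Big)^2.\tag{1}$$

For the rest of this section, assume (H1)–(H3) and $\det H=0$. Fix a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ such that $\omega(0)=0$, $\omega(s)\ge s$, and

$$f(b_j+s)-f_j=O(\omega(|s|)),\qquad 1\le j<k.$$

Such a function exists by (H3). The first proposition is the usual Lyapunov–Schmidt reduction to a curve. That the kernel is one-dimensional was shown in [15, Proposition 1].

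**Proposition 1.** *The kernel of $H$ is spanned by a vector $\mathbf e$ with positive components $e_j$. There are $\eta,\eta'>0$ such that the sets*

$$\mathcal U_x=\{\mu+x\mathbf e+y:\ y\perp\mathbf e,\ |y|\le\eta'\},\qquad \mathcal U=\bigcup_{|x|\le\eta}\mathcal U_x$$

*have the following properties.*

(i) *On $\mathcal U$, the Hessian of $W$ is uniformly positive definite in the directions orthogonal to $\mathbf e$.*

(ii) *The minimizer $a(x)$ of $W$ over $\mathcal U_x$ lies in the relative interior of $\mathcal U_x$. It is $C^1$ in $x$, and $a'(x)=\mathbf e+O(\omega(|x|))$.*

(iii) *The profile $G(x)=W(a(x))-W(\mu)$ is $C^2$ and is positive for $x\ne0$. Its derivative is $g(x)=\mathbf e\cdot\nabla W(a(x))$. Moreover $g(0)=0$ and $g'(x)=O(\omega(|x|))$.*

Fix such an $\mathbf e$, of any length, and put $\bar e_j=(e_j+e_{j+1})/2$. The curve followed by $T_n$, and its tangent at the origin, are

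$$\chi(x)=\Big(\big(F(b_j(a(x)))-p_j\big)_{j<k},\ a(x)-\mu\Big),\qquad v=\big((f_j\bar e_j)_{j<k},\ \mathbf e\big).$$

Thus $\chi(x)=xv+O(|x|\omega(|x|))$. We take $\eta$ so small that each $\chi_i'$ is bounded below by a positive constant, and we continue $\chi$ linearly beyond $\pm\eta$. For $t\in\mathbb R^{2k-1}$, set

$$x(t)=\min_i\chi_i^{-1}(t_i).$$

Two variances will appear. With $\psi(t)=\sum_je_j(t-\mu_j)1\{b_{j-1}<t\le b_j\}$, they are

$$\sigma^2=E\psi(X)^2,\qquad \tau^2=\sum_{j<k}d_j^2\,\bar e_j^{\,3}f_j.\tag{2}$$

Both are positive. Also $E\psi(X)=0$, because $\nabla W(\mu)=0$.

For a positive sequence $w_n\to0$, put

$$I_n=[-w_n,w_n],\qquad\theta_n=\omega(w_n),\qquad L_n=\log(1/\theta_n),\qquad r_n=\theta_n\sqrt{L_n}.$$

Call $w_n$ a *window* if

$$\sqrt n\,G(x)\ge L_n|x|\qquad\text{for }w_n\le|x|\le\eta.\tag{3}$$

Windows always exist: since $G>0$ away from zero, any sequence tending to zero slowly enough is one. By (3) and Proposition 1(iii),

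$$\sqrt{L_n/n}\le G(w_n)/w_n\le Cw_n\theta_n\le C\theta_n^2.\tag{4}$$

The tails of $F$ enter through

$$\beta_n=E\big[X^2\min(1,|X|/\sqrt n)\big].$$

One has $\beta_n\ge cn^{-1/2}$. By dominated convergence, $\beta_n=o(n^{-q/2})$ whenever $E|X|^{2+q}<\infty$ with $0\le q<1$. In particular $r_n+\beta_n\to0$.

Next let $I$ be a compact interval or $\mathbb R$, and let $h$ be a locally bounded measurable function on $I$. If $I=\mathbb R$, require that $h(x)\to\pm\infty$ as $x\to\pm\infty$. Let $J$ be a primitive of $h$ and $\check J$ its greatest convex minorant on $I$. Denote by $\mathcal S_Ih$ the right derivative of $\check J$, with the left derivative taken at a right endpoint. This is the isotonic regression of $h$. Write

$$\operatorname{osc}(h,\kappa)=\sup_{|x-x'|\le\kappa}|h(x)-h(x')|.$$

The following properties are standard; see [6, 14].

**Lemma 1.** (i) *$\mathcal S_I$ preserves order and commutes with the addition of constants. Hence $\sup|\mathcal S_Ih-\mathcal S_I\tilde h|\le\operatorname{ess\,sup}|h-\tilde h|$.*

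(ii) *Let $x^*$ minimize $J$, and let $x\in I$ not be the right endpoint. If $\mathcal S_Ih(x)>0$ then $x^*\le x$. If $\mathcal S_Ih(x)<0$ then $x^*>x$.*

(iii) *If $h$ is continuous, then so is $\mathcal S_Ih$, and*

$$\operatorname{osc}(\mathcal S_Ih,\kappa)\le\operatorname{osc}(h,\kappa),\qquad \inf_{y\ge x}h(y)\le\mathcal S_Ih(x)\le\sup_{y\le x}h(y).$$

Given a window, $\mathcal S$ means $\mathcal S_{I_n}$ and $\|\cdot\|$ is the supremum norm on $I_n$. Throughout, $B$ is a two-sided standard Brownian motion with $B(0)=0$. Put $\nu_n=\sqrt n(F_n-F)$ and

$$\hat x_n=\frac{\mathbf e\cdot(\mu_n-\mu)}{|\mathbf e|^2},\qquad Z_n=\int\psi\,d\nu_n,\qquad Y_n(x)=\sum_{j<k}d_j\bar e_j\{\nu_n(b_j+\bar e_jx)-\nu_n(b_j)\}.$$

**Lemma 2.** *For any window there are events $E_n$ with $P(E_n^c)=O(\theta_n+\beta_n)$, and random Lipschitz functions $G_n$, such that on $E_n$:*

(i) *$|\hat x_n|<w_n$, and $\hat x_n$ minimizes $G_n$ over $I_n$;*

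(ii) *$|T_n-\chi(\hat x_n)|\le C\sqrt{L_n/n}$;*

(iii) *$|\sqrt n\,G_n'-(\sqrt n\,g-Y_n-Z_n)|\le Cr_n$ almost everywhere on $I_n$.*

**Lemma 3.** *For any window the following hold.*

(i) *$Y_n$ and $B$ can be constructed on one probability space so that $E\|Y_n+\tau B\|^2=O(r_n^2)$.*

(ii) *There is a $\sigma$-field $\mathcal G_n$, with respect to which $Y_n$ is measurable on $I_n$, such that $M_n=E(Z_n\mid\mathcal G_n)$ satisfies $EM_n=0$, $EM_n^2=O(w_n)$, and*

$$E\sup_z\Big|P(Z_n\le z\mid\mathcal G_n)-\Phi\Big(\frac{z-M_n}\sigma\Big)\Big|=O(w_n+\beta_n).$$

Finally, for $m>1$ and $c_+,c_-,\tau>0$, define

$$g_0(u)=c_+(u^+)^m-c_-(u^-)^m,\qquad \Psi(u)=E\,\mathcal S_{\mathbb R}(g_0+\tau B)(u)-g_0(u),\tag{5}$$

where $u^\pm=\max(\pm u,0)$. Define $\Psi_R$ in the same way, with $[-R,R]$ in place of $\mathbb R$.

**Proposition 2.** (i) *$\Psi$ is continuous, and $|\Psi(u)|\le C(1+|u|)^{1-m}$.*

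(ii) *$\sup_{|u|\le R}|\Psi_R(u)-\Psi(u)|\le CR^{1-m}$ for $R\ge1$.*

(iii) *As improper integrals, $\int_0^\infty\Psi=-\int_{-\infty}^0\Psi>0$. In particular $0<\sup|\Psi|<\infty$.*

## 3. The Double Exponential Distribution with $k=2$

Let $k=2$ and $EX=0$. For $y\ge0$,

$$W(x-y,x+y)=\tfrac12E(|X-x|-y)^2.$$

The minimum over $y$ is attained at $\ell(x)=E|X-x|$. It exceeds the corresponding minimum for $x=0$ by

$$\tfrac12\{x^2+\ell(0)^2-\ell(x)^2\}.\tag{6}$$

If $b_1=0$ and $\mathbf e=(1,1)$, then (6) is the profile $G$.

**Theorem 1.** *Let $f(x)=\frac12\exp(-|x|)$ and $k=2$. Let $\Psi$ be given by (5) with $g_0(u)=u|u|/2$ and $\tau=\sqrt2$. Uniformly in $t\in\mathbb R^3$, with $x=\min(2t_1,t_2,t_3)$,*

$$P(n^{1/4}T_n\le t)=\Phi(x|x|/2)+n^{-1/6}\phi(x^2/2)\Psi(n^{1/12}x)+O(n^{-1/4}\log^2n).$$

*Consequently*

$$n^{1/6}\sup_t\big|P(n^{1/4}T_n\le t)-\Phi(x|x|/2)\big|\longrightarrow\frac{\sup|\Psi|}{\sqrt{2\pi}}>0.$$

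*Proof.* Here $\ell(x)=|x|+\exp(-|x|)$. The function (6) is even, and for $x>0$ its derivative is

$$\exp(-x)\{x-1+\exp(-x)\}=\tfrac12x^2(1+O(x)).$$

The left side is positive for all $x>0$, so (H2) holds with $\mu=(-1,1)$. Conditions (H1) and (H3) are clear, and $f$ is Lipschitz. The form (1) equals $(y_1-y_2)^2/4$, so $H$ is singular and we may take $\mathbf e=(1,1)$. Then $v=(\frac12,1,1)$, $\sigma^2=E(|X|-1)^2=1$, $\tau^2=2$, and $\beta_n=O(n^{-1/2})$. Both assertions now follow from Theorem 3 below, with $m=2$, $\alpha=1$ and $c_\pm=\frac12$. ∎

**Remark 1.** The first term is the limit law of [15, Theorem 1], whose density vanishes at the origin. By Proposition 2(iii), the net effect of the second term is to move probability towards that point, on the scale $n^{-1/3}$ for $T_n$.

## 4. Second-Order Limit Theorems for $k\ge2$

Fix a window. For a continuous function $h$ on $I_n$ and $x\in I_n$, let

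$$Q_n[h](x)=\Phi\Big(\frac{\mathcal Sh(x)}\sigma\Big)+\frac1\sigma\phi\Big(\frac{\mathcal Sh(x)}\sigma\Big)\big\{E\,\mathcal S(h+\tau B)(x)-\mathcal Sh(x)\big\}.\tag{7}$$

Outside $I_n$, both $Q_n[h]$ and $\mathcal Sh$ are given their values at the nearest endpoint. By Lemma 1(i),

$$\|E\,\mathcal S(h+\tau B)-\mathcal Sh\|\le\tau E\|B\|\le C\sqrt{w_n}.\tag{8}$$

We first record that $Q_n$ is insensitive to small changes in its arguments.

**Lemma 4.** *If $h,\tilde h$ are continuous on $I_n$ and $|x-x'|\le\kappa=O(\theta_n^2)$, then*

$$|Q_n[h](x)-Q_n[\tilde h](x')|\le C\{\|h-\tilde h\|+\operatorname{osc}(\tilde h,\kappa)+r_n\}.$$

*Proof.* The map $(y,z)\mapsto\Phi(y/\sigma)+\sigma^{-1}\phi(y/\sigma)(z-y)$ is Lipschitz on the strip $|z-y|\le1$. By (8), the pair $(\mathcal Sh(x),E\,\mathcal S(h+\tau B)(x))$ lies in this strip. By Lemma 1(i) and (iii), replacing $(h,x)$ by $(\tilde h,x')$ changes each entry by at most

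$$\|h-\tilde h\|+\operatorname{osc}(\tilde h,\kappa)+\tau E\operatorname{osc}(B,\kappa).$$

The last term is $O(\sqrt{\kappa\log(1/\kappa)})=O(r_n)$ by (A4) in Appendix A. ∎

**Theorem 2.** *Suppose that (H1)–(H3) hold and $\det H=0$. For every window,*

$$\sup_{t\in\mathbb R^{2k-1}}\big|P(T_n\le t)-Q_n[\sqrt n\,g](x(t))\big|=O(r_n+\beta_n).$$

*Proof.* We first treat $\hat x_n$. Put $\gamma_n=\mathcal S(\sqrt n\,g)$ and $V_n=\mathcal S(\sqrt n\,g-Y_n)$. On $E_n$, Lemmas 1(i) and 2(iii) give

$$\|\mathcal S(\sqrt n\,G_n')-(V_n-Z_n)\|\le Cr_n.$$

By Lemmas 1(ii) and 2(i), for $-w_n\le x<w_n$,

$$P\{Z_n<V_n(x)-Cr_n\}-P(E_n^c)\le P(\hat x_n\le x)\le P\{Z_n\le V_n(x)+Cr_n\}+P(E_n^c).$$

Since $V_n$ is $\mathcal G_n$-measurable, Lemma 3(ii) yields, uniformly in $x$,

$$P(\hat x_n\le x)=E\,\Phi\Big(\frac{\gamma_n(x)+\zeta}\sigma\Big)+O(r_n+\beta_n),\qquad \zeta=V_n(x)-\gamma_n(x)-M_n.$$

By Lemma 1(i), $|\zeta|\le\|Y_n\|+|M_n|$. Lemma 3 therefore gives

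$$E\zeta^2=O(w_n+r_n^2)=O(r_n).$$

The same lemmas, together with $EM_n=0$, give

$$E\zeta=E\,\mathcal S(\sqrt n\,g+\tau B)(x)-\gamma_n(x)+O(r_n).$$

As $\Phi''$ is bounded, Taylor's formula about $\gamma_n(x)/\sigma$ shows that

$$P(\hat x_n\le x)=Q_n[\sqrt n\,g](x)+O(r_n+\beta_n)\tag{9}$$

uniformly on $[-w_n,w_n)$. The function $Q_n[\sqrt n\,g]$ is continuous and is constant on either side of $I_n$. Also $P(|\hat x_n|\ge w_n)=O(r_n+\beta_n)$. Hence (9) holds uniformly on $\mathbb R$.

Now take $\kappa=C\sqrt{L_n/n}$ with $C$ large. Lemma 2(ii) and the lower bound on $\chi_i'$ show that, on $E_n$,

$$\hat x_n\le x(t)-\kappa\ \Longrightarrow\ T_n\le t\ \Longrightarrow\ \hat x_n\le x(t)+\kappa.$$

By (4), $\kappa=O(\theta_n^2)$. By Proposition 1(iii), $\operatorname{osc}(\sqrt n\,g,\kappa)\le C\sqrt n\,\kappa\theta_n=O(r_n)$ on $I_n$. Lemma 4 therefore allows $x(t)\pm\kappa$ to be replaced by $x(t)$ in (9). ∎

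Theorem 2 and (8) give a bound of Berry–Esseen type.

**Corollary 1.** *Under the conditions of Theorem 2,*

$$\sup_t\big|P(T_n\le t)-\Phi\big(\sqrt n\,\mathcal Sg(x(t))/\sigma\big)\big|=O(\sqrt{w_n}+r_n+\beta_n).$$

*If $f$ is Lipschitz at the $b_j$ and $E|X|^3<\infty$, one may take $\omega(s)=s$. The bound is then $O(\sqrt{w_n})$, and the remainder in Theorem 2 is $O(w_n\sqrt{\log(1/w_n)})$.*

**Remark 2.** Neither monotonicity nor regular variation of $g$ has been used. If $g\sim\rho$ at zero for some increasing $\rho$, then on $I_n$ the function $g$ lies between the increasing functions $\rho\mp o(1)|\rho|$. Lemma 1(i), (8) and (9) then give

$$P(\hat x_n\le x)=\Phi(\sqrt n\,\rho(x)/\sigma)+o(1)$$

uniformly on $I_n$. This is the counterpart of relation (17b) of [15], from which the limit laws of that paper are derived. There the criterion is differentiated along straight lines, whereas $g$ is its derivative along the curve $a(x)$.

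The continuous limit laws of [15] correspond to power behavior of $g$. To obtain a rate we need a quantitative form of that behavior.

**(P)** There are $m>1$, $0<\alpha\le1$ and $c_\pm>0$ such that, with $g_0$ as in (5) and as $x\to0$,

$$f(b_j+x)-f_j=O(|x|^\alpha)\quad(1\le j<k),\qquad g(x)=g_0(x)(1+O(|x|^\alpha)).$$

Put

$$\delta_n=n^{-1/(2m-1)},\qquad \varepsilon_n=\sqrt{\delta_n}=n^{-1/(4m-2)}.$$

Let $\Lambda=g_0^{-1}(\sigma Z)$, where $Z$ is standard normal. Let $\Psi$ be given by (5), with $\tau$ from (2).

**Theorem 3.** *Suppose that (H1)–(H3) and (P) hold and $\det H=0$.*

(a) *Uniformly in $t$, with $x=\min_it_i/v_i$,*

$$P(n^{1/(2m)}T_n\le t)=\Phi\Big(\frac{g_0(x)}\sigma\Big)+\frac{\varepsilon_n}\sigma\phi\Big(\frac{g_0(x)}\sigma\Big)\Psi\big(n^{1/(2m(2m-1))}x\big)+O\big(n^{-\alpha/(2m)}\log^2n+\beta_n\big).$$

*Suppose further that $\alpha>m/(2m-1)$, which is automatic if $\alpha=1$, and that $E|X|^{2+1/(2m-1)}<\infty$. Then:*

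(b) *The Kolmogorov distance to the limit law satisfies*

$$\lim_{n\to\infty}\varepsilon_n^{-1}\sup_t\big|P(n^{1/(2m)}T_n\le t)-P(\Lambda v\le t)\big|=\frac{\sup|\Psi|}{\sigma\sqrt{2\pi}}\in(0,\infty).$$

*The same limit is obtained for each single coordinate $T_{ni}$.*

(c) *For each coordinate,*

$$\liminf_{n\to\infty}\ \varepsilon_n^{-1}\inf_{A>0,\ b\in\mathbb R}\ \sup_s\big|P\{A(T_{ni}-b)\le s\}-P(\Lambda\le s)\big|>0.$$

*Proof.* (a) Take $\omega(s)=s^\alpha$. By (P) and the positivity of $G$, we have $G(x)\ge c|x|^{m+1}$ on $[-\eta,\eta]$. Hence $w_n=K(n^{-1/2}\log n)^{1/m}$ is a window if $K$ is large.

By Lemma 2(ii) and (4), $T_n=\hat x_nv+O(w_n\theta_n)$ on $E_n$. Put $y=\min_it_i/v_i$ and $\kappa=Cw_n\theta_n$. On $E_n$, the event $\{T_n\le t\}$ then lies between $\{\hat x_n\le y-\kappa\}$ and $\{\hat x_n\le y+\kappa\}$. On $I_n$,

$$\|\sqrt n(g-g_0)\|+\operatorname{osc}(\sqrt n\,g_0,\kappa)\le C\sqrt n\,w_n^m\theta_n\le C\theta_n\log n.$$

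Thus (9) and Lemma 4 give

$$P(T_n\le t)=Q_n[\sqrt n\,g_0](y)+O(\theta_n\log n+\beta_n).\tag{10}$$

Since $g_0$ is continuous and increasing, $\mathcal Sg_0=g_0$ on $I_n$. Moreover $\sqrt n\,g_0(\delta_nu)=\varepsilon_ng_0(u)$, and the process $B(\delta_n\,\cdot)$ has the law of $\varepsilon_nB$. For $y\in I_n$, the expression in braces in (7) therefore equals $\varepsilon_n\Psi_R(y/\delta_n)$, where $R=w_n/\delta_n\to\infty$. By Proposition 2(ii), replacing $\Psi_R$ by $\Psi$ causes an error of at most

$$C\varepsilon_nR^{1-m}=Cn^{-1/2}w_n^{1-m}\le Cw_n.$$

Hence, on $I_n$,

$$Q_n[\sqrt n\,g_0](y)=\Phi\Big(\frac{\sqrt n\,g_0(y)}\sigma\Big)+\frac{\varepsilon_n}\sigma\phi\Big(\frac{\sqrt n\,g_0(y)}\sigma\Big)\Psi(y/\delta_n)+O(w_n).\tag{11}$$

For $|y|\ge w_n$ we have $|\sqrt n\,g_0(y)|\ge c\log n$, so the two displayed terms vary by only $O(1/n)$ on either side of $I_n$. Thus (11) holds on $\mathbb R$. Replace $t$ by $n^{-1/(2m)}t$ in (10), and note that $\theta_n\log n\le Cn^{-\alpha/(2m)}\log^2n$. This proves (a).

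(b) The additional conditions make the remainder in (a) of order $o(\varepsilon_n)$. The first term in (a) is $P(\Lambda v\le t)$. The supremum of the absolute value of the second term is

$$\frac{\varepsilon_n}\sigma\sup_u\phi\big(\varepsilon_ng_0(u)/\sigma\big)|\Psi(u)|=\frac{\varepsilon_n}\sigma\{\phi(0)\sup|\Psi|+o(1)\}.$$

Proposition 2 shows that the constant is positive and finite. For a single coordinate, let the other components of $t$ tend to infinity in (a).

(c) By (a), for each fixed $u$,

$$P(T_{ni}\le v_i\delta_nu)=\frac12+\frac{\varepsilon_n}{\sigma\sqrt{2\pi}}\{g_0(u)+\Psi(u)\}+o(\varepsilon_n).$$

By the homogeneity of $g_0$, any choice of $A$ and $b$ approximates this probability by $\Phi(\varepsilon_nA_ng_0(u-u_n)/\sigma)$, for some $A_n>0$ and $u_n\in\mathbb R$.

Suppose the error is $o(\varepsilon_n)$ along a subsequence. Applying $\Phi^{-1}$ gives

$$A_ng_0(u-u_n)\to g_0(u)+\Psi(u)\qquad\text{for every }u.$$

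The limit takes both signs, so $u_n$ is bounded. Along a further subsequence $u_n\to u_*$, and taking $u$ large shows that $A_n\to A_*\in(0,\infty)$. Hence $\Psi=A_*g_0(\cdot-u_*)-g_0$. Since $\Psi$ is bounded and $m>1$, this forces $A_*=1$ and $u_*=0$. Then $\Psi\equiv0$, contrary to Proposition 2(iii). ∎

**Remark 3.** For $|x|$ bounded away from zero, Proposition 2(i) shows that the second term in (a) is $O(n^{-1/(2m)})$. The limit law is therefore more accurate there than the Kolmogorov distance in (b) indicates.

For analytic densities, condition (P) holds automatically.

**Corollary 2.** *Suppose that (H1)–(H3) hold, $\det H=0$, $E|X|^{11/5}<\infty$, and $f$ is real analytic near each $b_j$. Then all parts of Theorem 3 hold with $\alpha=1$ and some odd integer $m\ge3$. In particular, the Kolmogorov distance to the limit law is at least $cn^{-1/10}$.*

*Proof.* The formula for $\nabla W$ shows that $W$ is analytic near $\mu$. By the analytic implicit function theorem, $a(x)$ and $G$ are analytic near zero. Since $G$ has a strict minimum at zero and $G''(0)=0$, it follows that $G(x)=cx^{m+1}(1+O(x))$ with $m+1\ge4$ even. Differentiating the power series gives (P). Finally, $2+1/(2m-1)\le11/5$. ∎

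When the profile is very flat, the limit law has two atoms. The next theorem describes the probability that remains between them. Put $\Psi^*(u)=E\,\mathcal S_{[-1,1]}B(u)$, a function that does not depend on $F$ or $k$.

**Theorem 4.** *Under the conditions of Theorem 2, suppose that a window satisfies $r_n+\beta_n=o(\sqrt{w_n})$ and*

$$\sup_{|x|\le uw_n}\sqrt n\,G(x)=o(w_n^{3/2})\qquad\text{for every }0<u<1.$$

*Then $T_n/w_n$ converges weakly to the law with mass $\frac12$ at each of $\pm v$. For each $|u|<1$,*

$$P\{T_n\le\chi(uw_n)\}=\frac12+\frac{\tau\sqrt{w_n}}{\sigma\sqrt{2\pi}}\Psi^*(u)+o(\sqrt{w_n}).$$

*The function $\Psi^*$ is not constant, and the supremum in Corollary 1 has exact order $\sqrt{w_n}$.*

*Proof.* The functions $J_n(u)=\sqrt n\,G(uw_n)/w_n^{3/2}$ are nonnegative on $[-1,1]$ and tend to zero on $(-1,1)$.

Let $J$ be $C^1$ on $[-1,1]$. We claim that the convex minorant of $J+J_n$ converges to $\check J$ on $(-1,1)$. It is at least $\check J$, because $J_n\ge0$. For the reverse inequality, $\check J(u)$ is the infimum of the heights at $u$ of the chords of $J$. By continuity, only chords with endpoints in $(-1,1)$ need be used, and at these endpoints $J_n\to0$. This proves the claim. The functions are convex and the limit is differentiable, so the slopes converge as well.

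Taking $J=0$ gives $\sqrt n\,\mathcal Sg(uw_n)=o(\sqrt{w_n})$. Now take $J(u)=\tau\int_0^uB$. Brownian scaling and dominated convergence, with the bound from Lemma 1(i), show that for $h=\sqrt n\,g$ and $x=uw_n$ the expression in braces in (7) is $\tau\sqrt{w_n}\,\Psi^*(u)+o(\sqrt{w_n})$. Theorem 2 gives the expansion.

By (9), $P(\hat x_n\le uw_n)\to\frac12$ for each $|u|<1$. On $E_n$ we have $|\hat x_n|<w_n$ and $T_n=\hat x_nv+O(w_n\theta_n)$. The weak convergence follows.

If $\Psi^*$ were constant, the nondecreasing function $\mathcal S_{[-1,1]}B$ would be almost surely constant. The primitive of $B$ would then lie above its chord, so that $\int_0^1B\le\int_{-1}^0B$ almost surely. This is false. Hence $\Psi^*(u)\neq0$ for some $|u|<1$, and $t=\chi(uw_n)$ gives the lower bound matching Corollary 1. ∎

The last example shows that every real $m\ge2$ occurs in Theorem 3, and that the conditions of Theorem 4 can be met.

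**Example.** Let $k=2$. Let $G_*(x)$ be either $|x|^{m+1}$ with $m\ge2$, or $\exp(-1/|x|)$. Near zero put

$$\ell_0(x)=\{1+x^2-2G_*(x)\}^{1/2}.$$

Then $\ell_0''(x)=1+O(|x|)$. Choose $s>0$ so small that $\ell_0$ is convex on $[-s,s]$ and $2sG_*(s)\le G_*'(s)\le s$. These inequalities give $(s-G_*'(s))^2\le s^2(1-2G_*(s))$, and hence

$$0\le\ell_0'(s)\le s/\sqrt{1+s^2}.$$

Continue $\ell_0$ along its tangents beyond $\pm s$, and put $\ell(x)=\max\{\ell_0(x),|x|\}$. This function is even and convex, equals $|x|$ for large $|x|$, and is smaller than $\sqrt{1+x^2}$ for $x\ne0$.

With $\ell'$ the right derivative, $F=(1+\ell')/2$ is therefore a symmetric distribution with compact support, and $E|X-x|=\ell(x)$. By (6) it satisfies (H2) with $\mu=(-1,1)$. Near zero it has a continuous density equal to $\frac12+O(|x|)$. By (1), $H$ is singular with $\mathbf e=(1,1)$, and $G=G_*$ near zero.

For the first choice of $G_*$, Theorem 3 gives the exact rate $n^{-1/(4m-2)}$. For the second, take $\omega(s)=s$ and $w_n=2/\log n$. This is a window, because $G(x)/x$ increases for small $x>0$ and $\sqrt n\,G(w_n)=1$. For $0<u<1$ we have $\sqrt n\,G(uw_n)=n^{(1-1/u)/2}$, so Theorem 4 applies. The second term is then of order $(\log n)^{-1/2}$.

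## Appendix A

Four published inequalities are used. The first is the Dvoretzky–Kiefer–Wolfowitz inequality [10]:

$$P(\sup|\nu_n|>s)\le2\exp(-2s^2).\tag{A1}$$

The second is the Berry–Esseen inequality under second moments [3]. If $\zeta_i$ are independent and centered, with $\sum E\zeta_i^2=1$, then

$$\sup_z\Big|P\Big(\sum\zeta_i\le z\Big)-\Phi(z)\Big|\le4.1\sum E\big[\zeta_i^2\min(1,|\zeta_i|)\big].\tag{A2}$$

Consider a standardized sum of the values $h(X_i)$, where $|h(t)|\le C(1+|t|)$ and the variance is bounded away from zero. For such a sum the right side of (A2) is $O(\beta_n+n^{-1/2})=O(\beta_n)$.

The third is the Komlós–Major–Tusnády approximation [9]. The sample and a standard Brownian motion $B_0$ on $[0,1]$ can be constructed so that

$$P\Big\{\sqrt n\sup_t\big|\nu_n(t)-B_0(F(t))+F(t)B_0(1)\big|>C\log n+s\Big\}\le C\exp(-cs).\tag{A3}$$

The fourth is the Brownian oscillation bound [4, Lemma 1.1.1], stated together with its integrated form. For $0<\kappa\le\frac12$,

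$$P\{\operatorname{osc}(B_0,\kappa)>s\sqrt\kappa\}\le\frac C\kappa\exp(-s^2/3),\qquad E\operatorname{osc}(B_0,\kappa)^2\le C\kappa\log\frac1\kappa.\tag{A4}$$

In this appendix the index $n$ is dropped from $w_n,\theta_n,L_n,r_n$. By (4), $\theta\ge cn^{-1/4}$, so that $n^{-1/2}\log n=O(\theta)$.

*Proof of Proposition 1.* The matrix $H$ is positive semidefinite and singular. By (1) it is tridiagonal, with negative entries next to the diagonal. For large $s$, the matrix $s\,\mathrm{Id}-H$ is therefore nonnegative and irreducible, with spectral radius $s$. The Perron–Frobenius theorem gives the assertion about the kernel, and (i) follows by continuity.

Let $\Pi$ be the projection on $\mathbf e^\perp$, and let $H(a)$ be the Hessian at $a$. For $\eta$ small, the implicit function theorem gives a $C^1$ solution $a(x)=\mu+x\mathbf e+y(x)$ of $\Pi\nabla W(a(x))=0$, with $y(x)\perp\mathbf e$ and $|y(x)|<\eta'$. By (i) it is the unique minimizer over $\mathcal U_x$.

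By the choice of $\omega$ and its concavity, $H(a(x))-H=O(\omega(|x|))$. Differentiating the defining equation and using $H\mathbf e=0$ gives

$$\Pi H(a(x))y'(x)=-\Pi\{H(a(x))-H\}\mathbf e,$$

which proves (ii). Finally, $g(x)=a'(x)\cdot\nabla W(a(x))=\mathbf e\cdot\nabla W(a(x))$, so that $g'(x)=\mathbf e^T\{H(a(x))-H\}a'(x)$. Together with (H2), this proves (iii). ∎

*Proof of Lemma 1.* A minimizer of $J$ also minimizes $\check J$, and (ii) follows. Applying (ii) to $h-z$, for constants $z$ above and below $\mathcal S_Ih(x)$, gives

$$\mathcal S_Ih(x)=\inf_{y'>x}\ \sup_{y\le x}\ \frac1{y'-y}\int_y^{y'}h.$$

This proves (i). A right endpoint is covered by taking limits.

Let $h$ be continuous. At an interior point $y$ with $\check J(y)=J(y)$, convexity and $\check J\le J$ imply that $\check J$ is differentiable, with derivative $h(y)$. Away from such contact points, $\check J$ is locally affine. Hence $\mathcal S_Ih$ is continuous.

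For interior points $x<x'$, the increment $\mathcal S_Ih(x')-\mathcal S_Ih(x)$ is either zero or $h(y')-h(y)$, where $y,y'$ are the first and last contact points in $[x,x']$. This bounds the oscillation. Lastly, $h$ lies between the continuous nondecreasing functions $\inf_{y\ge x}h(y)$ and $\sup_{y\le x}h(y)$. These are fixed by $\mathcal S_I$, so (i) completes the proof. ∎

*Proof of Lemma 2.* We take $\mathcal U$ small enough that its points have strictly increasing coordinates and their boundaries $b_j(a)$ lie in the neighborhoods of (H3). For $a\in\mathcal U$, let $\xi_n(a)$ be the vector with components

$$-\int_{(b_{j-1}(a),b_j(a)]}(t-a_j)\,d\nu_n(t).$$

Let $E_n$ be the event on which

$$\mu_n\in\mathcal U,\qquad \sup|\nu_n|+\sup_{\mathcal U}|\xi_n|\le C_0\sqrt L,\qquad \sup_{|F(s)-F(s')|\le C_1\theta^2}|\nu_n(s)-\nu_n(s')|\le C_2r.\tag{A5}$$

The constants $C_0,C_1,C_2$ are chosen large, in that order.

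*The probability of $E_n$.* First, $W(a)\to W(\mu)$ implies $a\to\mu$. Indeed, take a limit point in $[-\infty,\infty]^k$. By Fatou's lemma its finite coordinates alone achieve the minimum of $W$. By (H2) all its coordinates are then finite, and it equals $\mu$.

Following Pollard [12], let $d_2$ be the quadratic Wasserstein distance. The distance to a set is a 1-Lipschitz function, so $|\sqrt{W_n}-\sqrt W|\le d_2(F_n,F)$ everywhere. Hence $\mu_n\in\mathcal U$ whenever $d_2(F_n,F)$ is small enough. Convergence in $d_2$ is equivalent to weak convergence together with convergence of second moments [2, Lemma 8.3]. There is therefore an $\epsilon>0$ such that $\mu_n\in\mathcal U$ whenever

$$\sup|F_n-F|\le\epsilon\quad\text{and}\quad\Big|n^{-1}\sum X_i^2-EX^2\Big|\le\epsilon.$$

By (A1), truncation at $\sqrt n$, and Chebyshev's inequality,

$$P(\mu_n\notin\mathcal U)\le2\exp(-2n\epsilon^2)+nP(|X|>\sqrt n)+Cn^{-1}E[X^4;|X|\le\sqrt n]=O(\beta_n).$$

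Next, integration by parts over bounded intervals gives

$$\sup_{\mathcal U}|\xi_n|\le C\Big(\sup|\nu_n|+\Big|\int t^+d\nu_n\Big|+\Big|\int t^-d\nu_n\Big|\Big).$$

By (A1) and (A2), the second condition in (A5) fails with probability $O(\exp(-L)+\beta_n)=O(\theta+\beta_n)$. The third fails with probability $O(\theta)$, by (A3) and by (A4) with $\kappa=C_1\theta^2$ and $s^2=9L$.

*The sample profile.* From now on we work on $E_n$. Put $G_n(x)=\min_{\mathcal U_x}W_n$ for $|x|\le\eta$. This function is Lipschitz. The point $\hat x_n$ minimizes it, and $\mu_n$ minimizes $W_n$ over $\mathcal U_{\hat x_n}$.

Fix $x$, and let $\hat a$ be any minimizer of $W_n$ over $\mathcal U_x$. Freezing the groups at $\hat a$ gives the quadratic function

$$q(a)=\frac12\sum_j\int_{(b_{j-1}(\hat a),b_j(\hat a)]}(t-a_j)^2\,dF_n(t).$$

It satisfies $q\ge W_n$, $q(\hat a)=W_n(\hat a)$, and $\nabla q(\hat a)=\nabla W(\hat a)+n^{-1/2}\xi_n(\hat a)$. Thus $\hat a$ minimizes $q$ over the convex set $\mathcal U_x$, and so $\nabla q(\hat a)\cdot(\hat a-a(x))\le0$. Also $\nabla W(a(x))\cdot(\hat a-a(x))=0$. By Proposition 1(i),

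$$c|\hat a-a(x)|^2\le\{\nabla W(\hat a)-\nabla W(a(x))\}\cdot(\hat a-a(x))\le n^{-1/2}|\xi_n(\hat a)|\,|\hat a-a(x)|.$$

Hence

$$|\hat a-a(x)|\le C\sqrt{L/n}.\tag{A6}$$

Since $\sup|F_n-F|\le C_0\sqrt{L/n}$ and $F$ is Lipschitz near each $b_j$, assertion (ii) follows.

We have $G_n(x+s)\le q(\hat a+s\mathbf e)$, with equality at $s=0$. At every interior point where $G_n$ is differentiable, it follows that

$$\sqrt n\,G_n'(x)=\sqrt n\,\mathbf e\cdot\nabla W(\hat a)+\mathbf e\cdot\xi_n(\hat a).\tag{A7}$$

By (A5) and (A6), $\sqrt n\,|G_n'-g|\le C\sqrt L$ almost everywhere. For $w\le|x|\le\eta$, (3) then gives

$$\sqrt n\{G_n(x)-G_n(0)\}\ge(L-C\sqrt L)|x|>0.$$

This proves (i).

*The derivative inside the window.* Let $|x|\le w$. By (4) and (A6), the segment from $a(x)$ to $\hat a$ lies within $Cw$ of $\mu$. On this segment $\mathbf e^TH(a)=\mathbf e^T\{H(a)-H\}=O(\theta)$. The first term on the right of (A7) is therefore $\sqrt n\,g(x)+O(\theta\sqrt L)$.

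In the second term, replacing $\hat a_j$ by $\mu_j$ in the integrands causes an error $O(w\sqrt L)$. Thus, with oriented integrals,

$$\mathbf e\cdot\xi_n(\hat a)=-Z_n-\sum_{j<k}\int_{b_j}^{b_j(\hat a)}\{e_j(t-\mu_j)-e_{j+1}(t-\mu_{j+1})\}\,d\nu_n(t)+O(w\sqrt L).$$

The $j$th integrand is affine and equals $d_j\bar e_j$ at $t=b_j$. Integration by parts shows that the $j$th integral is

$$d_j\bar e_j\{\nu_n(b_j(\hat a))-\nu_n(b_j)\}+O(w\sqrt L).$$

By Proposition 1(ii), (A6) and (4), $b_j(\hat a)=b_j+\bar e_jx+O(\theta^2)$, with a constant that does not depend on $C_1$ or $C_2$. The last condition in (A5) now gives

$$\mathbf e\cdot\xi_n(\hat a)=-Z_n-Y_n(x)+O(r).$$

This proves (iii). ∎

*Proof of Lemma 3.* (i) Use the construction (A3). For $x\in I_n$ define

$$B(x)=-\tau^{-1}\sum_{j<k}d_j\bar e_j\{B_0(p_j+f_j\bar e_jx)-B_0(p_j)\}.$$

The time intervals belonging to different $j$ are disjoint. By (2), $B$ is therefore a two-sided standard Brownian motion on $I_n$. Since $F(b_j+\bar e_jx)=p_j+f_j\bar e_jx+O(\theta^2)$, (A3) and (A4) give

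$$E\|Y_n+\tau B\|^2\le C\big\{n^{-1}\log^2n+w^2EB_0(1)^2+E\operatorname{osc}(B_0,C\theta^2)^2\big\}=O(r^2).$$

(ii) Let $A=\bigcup_{j<k}(b_j-\bar e_jw,\ b_j+\bar e_jw]$, so that $P(X\in A)=O(w)$. Let $\mathcal G_n$ be generated by the indices and the values of the observations in $A$, and let $N$ be their number. The process $Y_n$ on $I_n$ is $\mathcal G_n$-measurable. Given $\mathcal G_n$, the other $n-N$ observations are independent, each with the law of $X$ given $X\notin A$.

The function $\psi$ is bounded on $A$ and $E\psi(X)=0$. Hence

$$E\{\psi(X)\mid X\notin A\}=O(w),\qquad \operatorname{Var}\{\psi(X)\mid X\notin A\}=\sigma^2+O(w).$$

We have $M_n=n^{-1/2}\sum_i\tilde\psi(X_i)$, where $\tilde\psi$ equals $\psi$ on $A$ and equals the above conditional mean off $A$. The summands are centered, so $EM_n^2=E\tilde\psi(X)^2=O(w)$.

The conditional variance of $Z_n$ is $s_n^2=(1-N/n)(\sigma^2+O(w))$. On the event $N\le n/2$, (A2) gives

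$$\sup_z\big|P(Z_n\le z\mid\mathcal G_n)-\Phi((z-M_n)/s_n)\big|\le C\beta_n.$$

On the same event, replacing $s_n$ by $\sigma$ causes an error of at most $C(w+N/n)$. Finally, $E(N/n)=O(w)$, and so $P(N>n/2)=O(w)$. Taking expectations completes the proof. ∎

## Appendix B

*Proof of Proposition 2.* Put $h=g_0+\tau B$ and $J(u)=\int_0^uh$, and let $\check J$ be the greatest convex minorant of $J$ on $\mathbb R$.

The interval between $u$ and $u+s$ contains a subinterval of length $|s|/4$ on which $|y|\ge\frac14\max(|u|,|s|)$. Since $g_0'(y)\ge m\min(c_+,c_-)|y|^{m-1}$, there is a $c_0>0$ such that

$$|g_0(u+s)-g_0(u)|\ge2c_0|s|\max(|u|,|s|)^{m-1}.$$

Let $\lambda_u=c_0\max(1,|u|)^{m-1}$. The right side is at least $2\lambda_u|s|-2c_01\{|u|<1\}$. Define

$$D_u=\sup_s\big\{\tau|B(u+s)-B(u)|-\lambda_u|s|\big\}+2c_01\{|u|<1\}.$$

The supremum is the maximum of four exponential variables, each with mean $\tau^2/(2\lambda_u)$. Hence

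$$ED_u^2\le C\lambda_u^{-2},\qquad \operatorname{sign}(s)\{h(u+s)-h(u)\}\ge\lambda_u|s|-D_u\quad\text{for all }s.\tag{B1}$$

(i) By Lemma 1(iii) and (B1), $|\mathcal S_{\mathbb R}h(u)-h(u)|\le D_u$. Taking expectations gives the bound on $\Psi$. The process $\mathcal S_{\mathbb R}h$ is continuous, nondecreasing, and integrable at each point. Dominated convergence therefore shows that $\Psi$ is continuous.

(ii) Let $h_+=\sup_{u\le R}h(u)$ and $h_-=\inf_{u\ge-R}h(u)$, and define

$$h^*=\begin{cases}\min(h,h_-)&\text{on }(-\infty,-R),\\ h&\text{on }[-R,R],\\ \max(h,h_+)&\text{on }(R,\infty).\end{cases}$$

By (B1), $\sup|h^*-h|\le2D_R+2D_{-R}$.

Form the convex minorants of a primitive of $h^*$ separately on $(-\infty,-R]$, $[-R,R]$ and $[R,\infty)$. They agree with the primitive at $\pm R$, and their slopes lie in $(-\infty,h_-]$, $[h_-,h_+]$ and $[h_+,\infty)$, respectively. They therefore join into a convex function, which is the greatest convex minorant on $\mathbb R$. Thus $\mathcal S_{\mathbb R}h^*=\mathcal S_{[-R,R]}h$ on $(-R,R)$. Lemma 1(i), with continuity at the endpoints, gives

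$$\sup_{|u|\le R}|\mathcal S_{[-R,R]}h(u)-\mathcal S_{\mathbb R}h(u)|\le2D_R+2D_{-R}.$$

Taking expectations proves (ii).

(iii) Integrating (B1) gives, for all $s$,

$$J(u+s)-J(u)-h(u)s\ge\tfrac12\lambda_us^2-D_u|s|\ge-\frac{D_u^2}{2\lambda_u}.$$

This exhibits an affine minorant of $J$, so $0\le J(u)-\check J(u)\le D_u^2/(2\lambda_u)$. The function $K(u)=E\{J(u)-\check J(u)\}$ is therefore finite, and $K(u)\le C\lambda_u^{-3}\to0$ as $|u|\to\infty$. By Fubini's theorem,

$$K(u)-K(0)=\int_0^uE\{h(y)-\mathcal S_{\mathbb R}h(y)\}\,dy=-\int_0^u\Psi(y)\,dy.$$

Hence $\int_0^\infty\Psi=K(0)=-\int_{-\infty}^0\Psi$. Finally, convexity gives

$$J(0)-\check J(0)\ge\big[-\tfrac12\{J(1)+J(-1)\}\big]^+.$$

The variable in square brackets is normal with positive variance, so $K(0)>0$. ∎
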